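# Adaptive Non-Submodular Maximization on Matroids via the Primal Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

Smith & Thai bound the adaptive greedy policy in terms of the total primal curvature $\Gamma$ of the objective, but only under a cardinality constraint. On a general matroid that policy can lose a factor of $\Gamma+1$, and we know of no published policy with a better guarantee.

We give a policy that retains their ratio on uniform matroids and loses a factor of at most $\Gamma+1-2^{-45\lceil\Gamma\rceil^2}$ on every matroid, for every $\Gamma\ge1$ and arbitrarily correlated states. The gain is very small, and we show that it has to be: for $\Gamma\ge10$, the factor $(\Gamma+1)(1-(5/\Gamma)^{\Gamma/2})$ is NP-hard to attain. Unless NP = RP, the best factor attainable in polynomial time is therefore $\Gamma+1-\delta(\Gamma)$, where $2^{-O(\Gamma^2)}\le\delta(\Gamma)\le2^{-\Omega(\Gamma\log\Gamma)}$.

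## 1 Introduction

Greedy policies are the usual tool when items are chosen one at a time and each choice reveals information. If marginal gains only shrink and the constraint is a budget of $k$ items, they have ratio $1-1/e$ [11]. In many applications, however, gains can grow. In the socialbot problem that motivated Smith & Thai [17], each accepted friend request makes later requests more likely to succeed. They measure this growth by the *total primal curvature* $\Gamma$, prove the ratio $1-(1-1/(k\Gamma))^k$ on uniform matroids, and leave other constraints to future work.

Separate budgets for separate communities already lead to a non-uniform matroid. Without uncertainty this costs nothing, since local search attains $1-e^{-1/\Gamma}-\epsilon$ on every matroid [8, 15]. But local search revokes earlier choices, which an adaptive policy cannot do. What remains is the greedy policy, with ratio $1/(\Gamma+1)$.

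These bounds are easiest to compare through their reciprocals, which we call *factors*. The first two settings have factor $\Gamma+\frac12+O(1/\Gamma)$, while adaptive greedy on a matroid has factor $\Gamma+1$. Which is the right answer when uncertainty and a matroid are both present? We show that neither is. The factor $\Gamma+1$ can be beaten at every curvature, but only by an amount that vanishes faster than exponentially in $\Gamma$.

Sec. 1.1 gives the model and earlier results. Sec. 2 constructs the new ratio, recovers the uniform case, and proves the hardness bound. Sec. 3 lists what remains open.

**Contributions.**

- An extension of the adaptive primal curvature ratio to all matroids, strictly better than $1/(\Gamma+1)$ for every $\Gamma$ and independent of the rank (Theorem 2.6, Corollary 2.7).
- A hardness bound that matches this factor up to an additive $\Gamma^{-\Omega(\Gamma)}$, even on partition matroids (Theorem 2.10).

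### 1.1 Background & Related Work

#### 1.1.1 Constraints & Policies

*Matroids.* Let $\mathcal M=(X,\mathcal I)$ have rank function $r$ and rank $k\ge1$. Write $r(Y\mid S)=r(Y\cup S)-r(S)$. For $w:X\to\mathbb R_{\ge0}$, let $w(Y)=\sum_{e\in Y}w(e)$, and let $w|_Y$ equal $w$ on $Y$ and $0$ elsewhere. The maximum weight of an independent set in the contraction $\mathcal M/S$ is

$$\rho_S(w)=\int_0^\infty r(\{e:w(e)>\lambda\}\mid S)\,d\lambda. \tag{1}$$

We use Brualdi's theorem [4]: for bases $B,C$ there is a bijection $h:B\to C$ such that $C-h(x)+x$ is a base for every $x\in B$.

*Policies.* Following Golovin & Krause [11], a random realization $\Phi$ gives each item one of finitely many states. Its distribution is arbitrary. A policy observes the state of each item it selects, and is *feasible* if its selection is always independent. Its value $f_{\rm avg}$ is the expectation of an objective $f(S,\Phi)\ge0$ at its final set. Define

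$$\Delta(e\mid S)=\mathbb E\big[f(S+e,\Phi)-f(S,\Phi)\;\big|\;\Phi|_S\big].$$

A policy $\sigma$ that selects $e_1,e_2,\dots$ satisfies

$$f_{\rm avg}(\sigma)=\mathbb E f(\emptyset,\Phi)+\mathbb E\sum_i\Delta(e_i\mid\{e_1,\dots,e_{i-1}\}). \tag{2}$$

We assume throughout that $f$ is adaptive monotone, meaning $\Delta\ge0$.

#### 1.1.2 Neighboring Problems & Algorithms

For adaptive submodular objectives, greedy has ratio $1/2$ on a matroid [12]. Asadpour & Nazerzadeh obtain $1-1/e-\epsilon$ when states are independent and the objective is pointwise submodular [1].

For deterministic submodular objectives, greedy in random order beats $1/2$. This was shown for welfare maximization by Korula et al. [14] and for partition matroids by Buchbinder et al. [5]. We borrow from these two papers the idea of rearranging a random order. Our padding argument and Lemma 2.3(a) adapt steps of [5]. Our policy is a variant of Residual Random Greedy [6], whose analysis also supplies the method of tracking a base along a run.

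#### 1.1.3 Curvature-Based Ratios

**Definition 1 (Curvature Bound).** The objective has *total primal curvature at most* $\Gamma\ge1$ if $\Delta(e\mid T)\le\Gamma\,\Delta(e\mid S)$ almost surely, for all $e$ and all $S\subseteq T$.

The case $\Gamma=1$ is adaptive submodularity. The general condition is also known as weak adaptive submodularity [18].

**Theorem 1.1 (Smith & Thai [17]).** *On a $k$-uniform matroid, the adaptive greedy policy has ratio $1-(1-\frac1{k\Gamma})^k$.*

Under a cardinality constraint, similar ratios hold in terms of the weaker submodularity ratio, for both deterministic [3, 7] and adaptive objectives [9]. The dependence on that parameter is optimal [13].

On general matroids, greedy has ratio $1/(\Gamma+1)$ for deterministic objectives [10]. The proof in [12] gives the same adaptive ratio once $\Gamma$ is inserted at its one use of adaptive submodularity. This is exact for greedy. Take blocks $\{a,o_1\}$ and $\{o_2\}$ of capacity one, and let $f=x+y+(\Gamma-1)xy$, where $x$ indicates that $a$ or $o_2$ is chosen and $y$ indicates that $o_1$ is. Greedy may start with $a$ and obtain $1$ instead of $\Gamma+1$.

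## 2 A Ratio for General Matroids

**Problem 1 (Adaptive Matroid Maximization).** Given a matroid and an adaptive monotone $f$ of total primal curvature at most $\Gamma$, find a feasible policy maximizing $f_{\rm avg}$.

Fix an optimal deterministic policy $\pi^*$ and let $O=O(\Phi)$ be its selection. By monotonicity we may assume that $O$ is a base.

### 2.1 Construction of the Ratio

Our policy scores each item by the smallest marginal gain it has shown so far. Scores then decrease even when gains do not.

**Definition 2 (The Policy $\pi$).** Start from $S_0=\emptyset$ and put $w_t(e)=\min_{s\le t}\Delta(e\mid S_s)$. For $t=0,\dots,k-1$:

1. Compute a maximum $w_t$-weight base $B_t$ of $\mathcal M/S_t$ greedily, breaking ties by a fixed order.
2. Select a uniformly random $a_{t+1}\in B_t$ and set $S_{t+1}=S_t+a_{t+1}$. Its *price* is $p(a_{t+1})=w_t(a_{t+1})$.

The policy evaluates $\Delta$ at most $k|X|$ times and does not need to know $\Gamma$. We call an execution a *run*, and write $\pi_t$ for the first $t$ steps. Put

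$$u_t=1-\frac tk,\qquad R_t=\mathbb E\rho_{S_t}(w_t),\qquad g_t=\mathbb E\,p(a_{t+1})=\frac{R_t}{k-t},\qquad V_t=\sum_{s=t}^{k-1}g_s .$$

Prices never exceed marginal gains, so (2) gives $V_t\le f_{\rm avg}(\pi)-f_{\rm avg}(\pi_t)$.

The analysis has three parts. If $\pi$ is nearly as bad as greedy, its prices must fall almost to zero near the end of a run. Any segment of a run can then be postponed to the end, up to a small error. Postponing segments recursively shows that $O$ is worth less than was assumed. We begin with two inequalities that hold on every run.

**Lemma 2.1.** *Let $s\le t$, $D=S_t\setminus S_s$, $T\supseteq S_s$ and $0\le c\le w_t$. Then*

$$\rho_T(c)\le\rho_{S_t}(c)+\rho_T(p|_D), \tag{3}$$

$$\rho_{S_s}(c)\le\rho_{S_t}(c)+\rho_T(c)+p(D)-\rho_T(p|_D). \tag{4}$$

*Proof.* Fix $\lambda\ge0$, and let $Y=\{e:c(e)>\lambda\}$ and $H=\{a\in D:p(a)>\lambda\}$. Suppose $a_{i+1}\in D\setminus H$. Every element of $(H\cup Y)\setminus S_i$ has $w_i$-weight above $\lambda\ge w_i(a_{i+1})$. An element of a maximum-weight base is not spanned by strictly heavier elements, so $a_{i+1}\notin\operatorname{span}(S_i\cup H\cup Y)$.

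Adding the elements of $D\setminus H$ in order therefore gives $r(Y\mid S_s\cup H)=r(Y\mid S_t)$. By submodularity of $r$,

$$r(Y\mid T)\le r(H\mid T)+r(Y\mid S_t)$$

and

$$r(Y\mid S_s)-r(Y\mid S_t)=|H|-r(H\mid S_s\cup Y)\le|H|-r(H\mid T)+r(Y\mid T).$$

Integrate both using (1). ∎

**Definition 3 (Cap).** At a given moment in the execution of a policy, $c:X\to\mathbb R_{\ge0}$ is a *cap* if $\Delta(e\mid T)\le\Gamma c(e)$ for every $e$ and every $T$ containing the items selected so far.

Once the set $S_t$ of any run on $\Phi$ has been selected, that run's $w_t$ is a cap. Caps remain caps, and the minimum of two caps is a cap.

**Lemma 2.2.** *Let $\sigma$ be a policy, feasible or not, that executes $\pi_t$ and then selects further items. Charge each further item its value under a cap valid just before its selection, and let $c$ be a cap at the end. Then*

$$f_{\rm avg}(\pi^*)\le f_{\rm avg}(\pi_t)+\Gamma\,\mathbb E[\text{charges}+c(O)].$$

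*Proof.* As in [11], follow $\sigma$ by a fresh execution of $\pi^*$. The same set results from executing $\pi^*$ first, so the value is at least $f_{\rm avg}(\pi^*)$. Now bound each term of (2) after step $t$ by its cap. ∎

*Tracking a base.* Let $C_t$ be a base of $\mathcal M/S_t$. Choose a Brualdi bijection $B_t\to C_t$ by a fixed rule, and delete the image of $a_{t+1}$. The result $C_{t+1}$ is a base of $\mathcal M/S_{t+1}$. Given $\Phi$ and the past, the deleted element is uniform in $C_t$. Conversely, an ordering of $C_t$ determines a continuation of the run: always select the preimage of the next element. A uniform ordering reproduces the law of $\pi$.

For the analysis, track $O$ from time $0$. This gives bases $O_t$ and bijections $h_t:B_t\to O_t$. Let $Q_t=O\setminus O_t$ and $o_{t+1}=h_t(a_{t+1})$. By the choice of $B_t$,

$$\mathbb E\,w_k(o_{t+1})\le\mathbb E\,w_t(o_{t+1})\le g_t. \tag{5}$$

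Define *frozen weights* on $O$ by $y_t=w_t$ on $O_t$, and $y_t(o_{s+1})=w_s(o_{s+1})$ for $s<t$.

*Parameters.* Set

$$N=\lceil\Gamma\rceil,\quad b=4^N,\quad L=11N,\quad\eta=4^{-L},\quad\varepsilon=2^{-45N^2},\quad t_i=k-\tfrac78kb^{-i}\quad(0\le i\le L).$$

Then $\varepsilon\le\eta\,u_{t_L}$. We may assume that $8b^L$ divides $k$. Indeed, adding coloops that have one state and no effect on $f$ changes neither the optimum nor the law of the real items selected and their prices.

Until the end of the proof of Theorem 2.6, suppose for contradiction that

$$f_{\rm avg}(\pi^*)>f_{\rm avg}(\pi)+(1-\varepsilon)\Gamma V_0. \tag{6}$$

Lemma 2.2 and (5) give $f_{\rm avg}(\pi^*)\le f_{\rm avg}(\pi)+\Gamma V_0$. Hence $V_0>0$, and we scale $f$ so that $V_0=1$. By Lemma 2.2, every policy that begins with a full run of $\pi$ then satisfies

$$\mathbb E[\text{charges}+c(O)]>1-\varepsilon. \tag{7}$$

**Lemma 2.3.** *Under (6), for all $s\le t<k$:*

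*(a) $V_t\le(u_t/u_s)^{1+1/N}V_s+\varepsilon$;*

*(b) $R_{t_L}\le5\eta\,u_{t_L}$;*

*(c) $V_{t_0}\ge1/3$;*

*(d) $\mathbb E[y_t(Q_t)-w_t(Q_t)]\le\varepsilon$ and $\mathbb E\,w_t(Q_t\setminus Q_s)\ge V_s-V_t-\varepsilon$.*

*Proof.* (a) By (3), $\mathbb E\,w_t(O)\le1-V_t+R_t$. Lemma 2.2 gives

$$f_{\rm avg}(\pi^*)\le f_{\rm avg}(\pi)-V_t+\Gamma(1-V_t+R_t).$$

With (6), this yields $R_t\ge(1+1/N)(V_t-\varepsilon)$. Thus

$$V_{t+1}-\varepsilon\le\Big(1-\frac{1+1/N}{k-t}\Big)(V_t-\varepsilon).$$

For $k-t\ge2$, the factor lies between $0$ and $(u_{t+1}/u_t)^{1+1/N}$ by Bernoulli's inequality. Iterate from $s$.

(b) The set $B_{t+1}+a_{t+1}$ is a base of $\mathcal M/S_t$, so $R_{t+1}\le R_t-g_t$ and $g_{t+1}\le g_t$. For $k/2\le t<k$ it follows that

$$R_t=(k-t)g_t\le V_{2t-k}\le4u_t^{1+1/N}+\varepsilon.$$

Now use $u_{t_L}^{1/N}\le\eta$ and $\varepsilon\le\eta u_{t_L}$.

(c) After one run, execute a second run on the same $\Phi$ with independent randomness. Mark it by primes. Charge its first $t_0=k/8$ items by $w_k$, and the others by their prices.

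Each early item is uniform in an independent set of size at least $7k/8$, and $\mathbb E\rho_\emptyset(w_k)\le1$ by (3). The expected charges are thus at most $1/7+V_{t_0}$. For the final cap $c=\min(w_k,w'_k)$, (5) gives

$$\mathbb E\,c(O)\le\mathbb E\,w_k(Q'_{t_0})+\mathbb E\,w'_k(O'_{t_0})\le1/8+V_{t_0}.$$

By (7), $2V_{t_0}>41/56-\varepsilon$.

(d) With no further items, (7) says $\mathbb E\,w_k(O)>1-\varepsilon$. The numbers $g_i-\mathbb E\,w_k(o_{i+1})$ are non-negative by (5), and therefore sum to at most $\varepsilon$. Both claims follow from (5) and $w_t\ge w_k$. ∎

To rearrange a run, we need to tell which part of $O$ each step uses up. A policy cannot consult $O$, because it depends on unobserved states. The next lemma shows that one of the observable bases $B_\tau$ can stand in for it.

**Lemma 2.4.** *Under (6), there is a fixed time $\tau<t_0$ with the following property. Track $C_\tau=B_\tau$ from time $\tau$, and put $h=h_\tau$. For $\tau\le t\le t_L$:*

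*(a) There is a random variable $\xi_t$ with $\mathbb E\xi_t\le68\eta u_t$ such that, simultaneously for all $Y\subseteq h(C_t)$ and all $z$ with $0\le z\le w_\tau$ on $Y$,*

$$z(Y)\le\rho_{S_t}(z|_Y)+\xi_t.$$

*(b) Both $y_t(h(C_t)\setminus O_t)$ and $y_t(O_t\setminus h(C_t))$ have expectation at most $74\eta u_t$.*

*Proof.* Define

$$Z_t^\lambda=S_t\cup\{o\in Q_t:y_t(o)>\lambda\},\qquad d_t^\lambda=r(Z_t^\lambda)-t,\qquad d_t=\int_0^\infty d_t^\lambda\,d\lambda=\rho_{S_t}(y_t|_{Q_t}).$$

By Lemma 2.3(b, d), $\mathbb E\,d_{t_L}\le R_{t_L}+\varepsilon\le6\eta u_{t_L}$.

Selecting $x\in B_t$ changes $d^\lambda$ by at most one. It lowers $d^\lambda$ only if $x\in\operatorname{span}Z_t^\lambda$, which holds for at most $d_t^\lambda$ choices of $x$. It raises $d^\lambda$ if $w_t(h_t(x))>\lambda$ and $r(\{x,h_t(x)\}\mid Z_t^\lambda)=2$. Let $n_t^\lambda$ count the latter choices, and put $n_t=\int n_t^\lambda\,d\lambda$. Then $\mathbb E\,d_{t+1}\ge\mathbb E\,d_t+\mathbb E[n_t-d_t]/(k-t)$, so

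$$\frac{\mathbb E\,d_{t+1}}{u_{t+1}}\ge\frac{\mathbb E\,d_t}{u_t}+\frac{\mathbb E\,n_t}{k}.$$

Consequently $\mathbb E\,d_t\le6\eta u_t$ for all $t\le t_L$, and some $\tau<k/8$ has $\mathbb E\,n_\tau\le48\eta$. Fix this $\tau$.

Call $x\in B_\tau$ *bad at level $\lambda$* if $w_\tau(h(x))>\lambda$ and $x\notin\operatorname{span}(Z_\tau^\lambda+h(x))$. A bad element is either counted by $n_\tau^\lambda$ or has $h(x)\in\operatorname{span}Z_\tau^\lambda$. So there are at most $n_\tau^\lambda+d_\tau^\lambda$ of them.

Let $\beta(x)$ be the measure of the levels at which $x$ is bad. Then $\mathbb E\beta(B_\tau)\le54\eta$. Given $\Phi$ and the first $\tau$ steps, $C_t$ is a uniform $(k-t)$-subset of $B_\tau$. Since $u_\tau\ge7/8$, we get $\mathbb E\beta(C_t)\le62\eta u_t$.

(a) Take $\xi_t=\beta(C_t)+d_t$. At level $\lambda$, let $J$ consist of the elements $x\in h^{-1}(Y)$ that have $z(h(x))>\lambda$ and are not bad. The set $J$ is independent in $\mathcal M/S_t$ and is spanned by $Z_\tau^\lambda\cup h(J)$. As $Z_\tau^\lambda\subseteq Z_t^\lambda$,

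$$|J|\le r(h(J)\mid S_t)+d_t^\lambda.$$

Add the bad elements and integrate.

(b) For the first bound, apply (a) with $z=y_t$ and $Y=h(C_t)\setminus O_t\subseteq Q_t$. It gives $y_t(Y)\le d_t+\xi_t$.

For the second, it now suffices to show $\mathbb E\Psi_t\le0$, where $\Psi_t=y_t(O_t)-y_t(h(C_t))$. We have $\Psi_\tau=0$. A step deletes a uniform element from each of the two sets. With weights held at $y_t$, this multiplies the conditional expectation by $1-1/(k-t)$. Passing from $y_t$ to $y_{t+1}$ lowers weights only inside $O_{t+1}$, which cannot increase the difference. ∎

We call the elements of $B_\tau$ *labels*. Continuations that use disjoint labels turn out to be nearly independent of each other in the matroid.

**Lemma 2.5.** *Assume (6). At a time $s\ge\tau$, order $C_s$ uniformly and cut it at a fixed position into $I$ and $I'$. Continue the run from time $s$ in two ways: along $I$, reaching a set $T$, and along $I'$, adding a set $D$. If both end by time $t_L$, then*

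$$\mathbb E\big[p(D)-\rho_T(p|_D)\big]\le223\eta u_s.$$

*Proof.* Each continuation on its own has the law of $\pi$. Use the usual notation for the second, which ends at $t=s+|I'|$ with $C_t=I$. Let $\xi^*$ be the variable of Lemma 2.4(a) at the end of the first, whose remaining labels are $I'$.

Put $Y=(Q_t\setminus Q_s)\cap h(I')$. Applying Lemma 2.4(a) to the first continuation and (3) to the second,

$$w_t(Y)\le\rho_T(w_t|_Y)+\xi^*\le\rho_T(p|_D)+d_t+\xi^*.$$

Every other element of $Q_t\setminus Q_s$ lies in $h(C_t)\setminus O_t$ or in $O_s\setminus h(C_s)$. By Lemma 2.4(b), these have expected $w_t$-weight at most $148\eta u_s$. Finally, Lemma 2.3(d) gives $\mathbb E\,p(D)\le\mathbb E\,w_t(Q_t\setminus Q_s)+\varepsilon$. The errors total at most $(6+68+148+1)\eta u_s$. ∎

We can now prove the ratio.

**Theorem 2.6.** *For every matroid, every $\Gamma\ge1$, and every adaptive monotone $f$ of total primal curvature at most $\Gamma$, the policy $\pi$ satisfies*

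$$f_{\rm avg}(\pi^*)\le f_{\rm avg}(\pi)+(1-\varepsilon)\Gamma V_0\le(\Gamma+1-\varepsilon)\,f_{\rm avg}(\pi),\qquad\varepsilon=2^{-45\lceil\Gamma\rceil^2},$$

*where $V_0$ is the expected total price.*

*Proof.* The second inequality follows from $V_0\le f_{\rm avg}(\pi)$ and $\Gamma\ge1$. For the first, we assume (6) and build a policy that violates (7).

The procedure Explore$(i)$ receives a run up to time $t_i$ whose items have all been selected. It returns a cap $c\le w_{t_i}$. If $i=L$, it returns $w_{t_L}$. Otherwise it does the following.

1. Order the remaining labels uniformly and cut them into consecutive equal parts $I_1,\dots,I_b$.
2. Continue the run along $I_1,\dots,I_{b-1}$, selecting its items. Call this the *trunk*. Let $T_0$ be the initial set and $T_j$ the set after $I_j$. Let $c_b$ be the result of Explore$(i+1)$ on this run.
3. For $j=b-1,\dots,1$, take the run as it stood at $T_{j-1}$ and continue it along $I_{j+1},\dots,I_b$, selecting a *branch* $D_j$. Let $c'_j$ be the result of Explore$(i+1)$ on this run, and put $c_j=\min(c_{j+1},c'_j)$.
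4. Return $c_1$.

Each run computes its weights from the states of its own items. Our auxiliary policy executes one full run of $\pi$ and then calls Explore$(0)$ on its first $t_0$ steps. That call reuses the label ordering of the full run, so its trunk is already selected. Deeper calls use fresh randomness.

Every decision depends only on observed states and independent randomness, so this is a policy. Each recursive call follows an initial segment of a uniform ordering. Its input therefore has the law of $\pi_{t_i}$, jointly with $\Phi$.

Charge trunk items at depth $i\ge1$ by their prices. Charge $a\in D_j$ by $\min(p(a),c_{j+1}(a))$.

*Trunks.* There are $b^i$ calls at depth $i$. By Lemma 2.3(a) and $b^{1/N}=4$, the expected trunk charges are at most

$$\sum_{i=1}^{L-1}b^iV_{t_i}\le\sum_{i=1}^{L-1}\big(4^{-i}V_{t_0}+b^i\varepsilon\big)\le\frac{V_{t_0}}3+\eta.$$

*Branches.* Put $\nu_j=p(D_j)-\rho_{T_j}(p|_{D_j})\ge0$. Applying (4) to branch $j$,

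$$\rho_{T_{j-1}}(c_j)\le\rho_{T_j}(c_{j+1})+\rho_{T_{j-1}\cup D_j}(c'_j)+\nu_j. \tag{8}$$

The charge for $D_j$ is at most $\rho_{T_j}(c_{j+1})+\nu_j$. To see this, take a subset of $D_j$ of maximum price that is independent in $\mathcal M/T_j$. Bound its charges by $c_{j+1}$ and the remaining charges by $p$.

Assign each call a number $K$. At depth $L$ it is $\rho_{S_{t_L}}(w_{t_L})$. At other depths it is $\sum_j\nu_j$ plus the numbers of the $b$ recursive calls. By (8) and induction, $K$ bounds both $\rho_{T_0}(c_1)$ and the charge for each branch of the call.

Let $\kappa_i$ be the expectation of $K$ at depth $i$. Lemmas 2.3(b) and 2.5 give

$$b^L\kappa_L\le5\eta,\qquad b^i\kappa_i\le b^{i+1}\kappa_{i+1}+223\eta b.$$

Thus $b^i\kappa_i\le224\eta bL$. The expected branch charges together with $\kappa_0$ are at most

$$\kappa_0+\sum_{i<L}(b-1)b^i\kappa_i\le224\eta b^2L^2.$$

*The final cap.* Let $c$ be returned by Explore$(0)$. By (3), $\mathbb E\,c(O)\le\mathbb E\rho_\emptyset(c)\le1-V_{t_0}+\kappa_0$. Adding the three parts and using Lemma 2.3(c),

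$$\mathbb E[\text{charges}+c(O)]\le1-\tfrac23V_{t_0}+225\eta b^2L^2\le\tfrac79+27225\,N^24^{-9N}<0.89.$$

This contradicts (7). ∎

Like the ratios of [17], the first inequality depends on the instance: it improves when prices fall short of realized gains. The proof also uses Definition 1 only to make $w_t$ a cap. It therefore suffices to bound the curvature from partial realizations that $\pi$ can reach, just as Smith & Thai do for greedy.

### 2.2 Recovering the Uniform Ratio

The same policy loses nothing in the setting of Theorem 1.1.

**Corollary 2.7.** *On a $k$-uniform matroid, $f_{\rm avg}(\pi)\ge\big[1-(1-\frac1{k\Gamma})^k\big]f_{\rm avg}(\pi^*)$.*

*Proof.* The weight $w_t$ vanishes on $S_t$, and $B_t$ consists of the $k-t$ heaviest remaining items. Hence $\mathbb E\,w_t(O)\le kg_t$. Lemma 2.2 gives

$$f_{\rm avg}(\pi^*)-f_{\rm avg}(\pi_t)\le k\Gamma\big(f_{\rm avg}(\pi_{t+1})-f_{\rm avg}(\pi_t)\big).$$

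Iterate over $t$. ∎

### 2.3 The Limit of the Ratio

We now show that the gain in Theorem 2.6 must decay rapidly with $\Gamma$. Each block of a partition matroid will hide valuable items among decoys, and a satisfying assignment of a formula will reveal them. Hiding a prize behind a hard-to-read map goes back to Golovin & Krause [11]. The new difficulty is to do so while keeping the curvature at most $\Gamma$.

Notation in this subsection is local. Fix $\Gamma\ge10$, $n=\lfloor(\Gamma/5)^{\Gamma/2}\rfloor$ and a rational $\gamma>1/\Gamma$. Put

$$\omega_d=\frac{\gamma}{n+1-d},\qquad z_d=\prod_{l=1}^d(1-\omega_l),\qquad\mu=\frac{z_n}3.$$

Bernoulli's inequality gives $z_n\ge(1-\gamma)n^{-\gamma}$. At $\gamma=1/\Gamma$, the square of this bound exceeds $4\gamma$. For $\gamma$ close enough to $1/\Gamma$ we thus have

$$\gamma\le1/8,\qquad\mu z_n\ge\gamma. \tag{9}$$

*Words.* Let $\mathcal W$ be the set of non-empty sequences of distinct letters from $\{1,\dots,n\}$. Write $\omega_v=\omega_{|v|}$. A word $v$ omits exactly $\gamma/\omega_v$ of the indices $0,\dots,n$. For $W\subseteq\mathcal W$, let $W^i$ be the words of $W$ that omit $i$. A *chain* is a set of words totally ordered by the prefix relation. Define

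$$x(W)=\prod_{v\in W}(1-\mu\omega_v)\cdot\min_{\text{chains }C\subseteq W}\ \prod_{v\in C}\frac{1-\omega_v}{1-\mu\omega_v}.$$

Fix a minimizer for each $W$ and call it the *best chain*. Adding a new word $v$ multiplies $x(W)$ by a factor between $1-\omega_v$ and $1-\mu\omega_v$.

*Items.* There are $n$ blocks of capacity one, with $H$ items each. Each item $e$ has a random *type* $P_e\subseteq\mathcal W$, containing each word independently with probability $q$. These independent bits form the *table*, with a row for each item and a column for each word. Take a rational $q>0$ so small that $(1-q)^{|\mathcal W|}\gamma\ge1/\Gamma$.

An item is *full* if $P_e=\mathcal W$. Any other item $e$ in block $j$ has a word $v(e)$, obtained by appending $j$ to the longest word in the best chain of $P_e^{\,j}$. If that chain is empty, $v(e)$ is the single letter $j$. Let $W(S)$ be the set of words of the items in $S$.

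*Objective.* Put $x_i(S)=0$ if $S$ contains a full item of block $i$, and $x_i(S)=x(W(S)^i)$ otherwise. There is no block $0$. The objective

$$f(S)=\sum_{i=0}^n\big(1-x_i(S)\big)$$

is monotone for every table. A policy that cannot read the table will build a tree of words, so we first bound the value of a tree.

**Lemma 2.8.** *If $S$ has no full item and $W=W(S)$ is prefix-closed with at most $n$ words, then $f(S)\le\gamma(n+1)/(1+\gamma)$.*

*Proof.* The prefixes of one word of length $\ell$ have value $F_\ell=\gamma\sum_{d<\ell}z_d$. Summing the identity $(1+\gamma)z_d=(n+1-d)z_d-(n-d)z_{d+1}$ gives

$$F_n\le\frac{\gamma(n+1)}{1+\gamma},\qquad F_n-F_\ell\ge\frac{\gamma(n-\ell)z_\ell}{1+\gamma}. \tag{10}$$

It suffices to show $f(S)\le F_n$. Let a longest word $v^*$ of $W$ have length $\ell=n-m$. The cases $W=\emptyset$ and $m=0$ are immediate. Call the prefixes of $v^*$ *main* words and the others *side* words. There are at most $m$ side words.

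Let $d_i$ be the greatest length in $W^i$, and $d_i^*$ the greatest length of a main word in $W^i$, with $0$ if there is none. The best chain of $W^i$ has one word of each length up to $d_i\ge d_i^*$. The words outside that chain thus have total $\omega$ at most that of the side words of $W^i$. Hence

$$x_i(S)\ge z_{d_i}-\mu\sum_{\text{side }v\in W^i}\omega_v.$$

Summing over $i$,

$$f(S)\le F_\ell+\sum_i\big(z_{d_i^*}-z_{d_i}\big)+\mu\gamma m.$$

Consider a maximal subtree of side words that leaves $v^*$ at depth $s$ and reaches depth $s+h$. It has at least $h$ words. If it contains a longest word of $W^i$ and $d_i>d_i^*$, then $i$ is the letter of $v^*$ in position $d_i^*+1$, and $s\le d_i^*<d_i\le s+h$. The subtree therefore contributes at most $h(h+1)/2$ to $\sum_i(d_i-d_i^*)$. That sum is thus at most $m(m+1)/2$.

The differences $z_{d-1}-z_d$ increase with $d$, and at $d=\ell$ the difference is $\gamma z_\ell/(m+1-\gamma)$. So

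$$f(S)\le F_\ell+\gamma m\Big(\frac{z_\ell}{2-\gamma}+\mu\Big)\le F_\ell+\frac{\gamma mz_\ell}{1+\gamma}\le F_n,$$

using $\mu\le z_\ell/3$, $\gamma\le1/8$ and (10). ∎

*States.* Encode the table as an element of a sufficiently large prime field, and share it in two independent ways.

- Give each word the value, at its own non-zero point, of a random polynomial of degree at most $n$ whose constant term is the table [16]. Any $n$ of these shares are independent of the table, and any $n+1$ determine it.
- Given a CNF formula $\varphi$, give its clauses uniformly random shares that sum to the table, as in [2]. Any proper subset of these is independent of the table.

For each variable of $\varphi$, add a block of capacity one containing its two literals. A literal does not affect $f$. Its state displays the shares of the clauses containing it.

The state of a full item displays the whole table. The state of an item with word $v$ displays the rows of all blocks named in $v$ (including its own), the column $v$, and the shares of all non-empty prefixes of $v$.

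Call $S$ *revealing* if it contains a full item, displays more than $n$ word shares, or displays all clause shares. A revealing set determines the table. For any other set, the displayed shares are independent of the table. The undisplayed bits then keep their original independent law.

**Lemma 2.9.** *This instance has total primal curvature at most $\Gamma$.*

*Proof.* Literals always have gain zero. Let $S\subseteq T$, and let $e\notin T$ lie in block $j$.

Suppose first that $S$ is revealing or that $j$ occurs in a word of $W(S)$. The type of $e$ is then known, so both values of $\Delta$ are ordinary marginal gains. If $e$ is full, they are $x_j(S)\ge x_j(T)$. If $v(e)\in W(T)$, the gain at $T$ is zero. Otherwise the gain at $T$ is at most $\omega_{v(e)}\sum_{i\notin v(e)}x_i(S)$, and the gain at $S$ is at least $\mu$ times this. By (9), $\mu>1/\Gamma$.

In the remaining case, the prefix closure of $W(S)$ has at most $n$ words. Its $d$-th shortest word has length at most $d$, so $x_i(S)\ge z_n$ for all $i$. The known bits of $P_e$ are exactly those in the columns $W(S)$.

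If one of these bits is zero, then $e$ is not full, and its word is new because it contains $j$. Thus $\Delta(e\mid S)\ge\mu\gamma z_n\ge\gamma^2$, while $\Delta(e\mid T)\le\gamma$.

If all are one, then $P_e=W(S)$ with conditional probability at least $(1-q)^{|\mathcal W|}$. On that event, $v(e)$ extends the best chain of $W(S)$. For each $i\notin v(e)$, this chain is also a minimizer for $W(S)^i$, so adding $e$ multiplies $x_i(S)$ by $1-\omega_{v(e)}$. Moreover $x_i(S)\ge x_j(S)$, because $W(S)^j=W(S)$. Hence

$$\Delta(e\mid S)\ge(1-q)^{|\mathcal W|}\gamma\,x_j(S)\ge x_j(S)/\Gamma,\qquad\Delta(e\mid T)\le\max(x_j(S),\gamma)=x_j(S).\qquad∎$$

**Theorem 2.10.** *Fix $\Gamma\ge10$. Even on partition matroids, it is NP-hard to approximate the optimum of Problem 1 within the factor*

$$(\Gamma+1)\big(1-(5/\Gamma)^{\Gamma/2}\big).$$

*This holds for instances in which sampling $\Phi$ and evaluating $f$ and $\Delta$ take polynomial time. Unless NP = RP, no randomized polynomial-time policy attains this factor.*

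*Proof.* The parameters $n,\gamma,q,H$ will depend only on $\Gamma$. The table thus has constant size, and the conditional laws described above make all three operations efficient.

If $\varphi$ is satisfiable, a policy can select a satisfying assignment, read the table, and take a full item from every block that has one. Its expected value tends to $n$ as $H\to\infty$.

Suppose $\varphi$ is unsatisfiable, and consider any feasible policy. It never sees all clause shares. Call a selection $e$ from blocks $1,\dots,n$ *ordinary* if $P_e\subseteq W(S)$, where $S$ is the set selected before it.

While all such selections are ordinary, no selected item is full and $W(S)$ is prefix-closed with at most $n$ words. Its letters are exactly the blocks already used. So $S$ is not revealing, and the row of the next item is known only in the columns $W(S)$. That selection is therefore ordinary with probability at least $1-q|\mathcal W|$. By Lemma 2.8, the policy has value at most

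$$\frac{\gamma(n+1)}{1+\gamma}+(n+1)\,nq|\mathcal W|.$$

Take $\gamma$ close to $1/\Gamma$, then $q$ small, then $H$ large. The quotient of the two bounds approaches $(\Gamma+1)(1-\frac1{n+1})$. This exceeds the stated factor because $n+1>(\Gamma/5)^{\Gamma/2}$, which proves NP-hardness.

Given a polynomial-time policy with the stated factor, we could distinguish the two cases by simulating it. This would put SAT in BPP and imply NP = RP. ∎

For $\Gamma\ge10$, the factor in Theorem 2.10 is at least $\Gamma+0.65$, whereas $1/(1-e^{-1/\Gamma})<\Gamma+0.51$. Thus, unless NP = RP, the ratio of Theorem 1.1 cannot be carried over to general matroids by any polynomial-time policy, although its limit $1-e^{-1/\Gamma}$ can be approached for deterministic objectives.

## 3 Conclusion & Future Work

We extended the adaptive primal curvature ratio from uniform matroids to all matroids. One simple policy keeps the earlier guarantee in the uniform case and beats the greedy factor $\Gamma+1$ at every curvature. Assuming NP ≠ RP, its factor is within $\Gamma^{-\Omega(\Gamma)}$ of the best attainable in polynomial time.

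We have not determined the exact order of the gain, which lies between $2^{-O(\Gamma^2)}$ and $2^{-\Omega(\Gamma\log\Gamma)}$. Our constants are not optimized, and the hardness bound says nothing for $\Gamma<10$. It also relies on strongly correlated states. Whether $1-e^{-1/\Gamma}$ is attainable on every matroid when states are independent remains a natural question.
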